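# Exact almost sure rates for conditional autoregressive Hilbertian processes under 2-α-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For conditional autoregressive Hilbertian (CARH) processes with a covariate in $\mathbb R^d$, Cugliari (2013) states the almost sure rate $(\ln n/n)^{2/(4+d)}$ for the covariate density and the conditional covariance operators. His dependence hypothesis is geometric 2-α-mixing, which constrains only pairs of observations.

We determine which rates $(\phi(n)/n)^{2/(4+d)}$, with $\phi$ nondecreasing and $\phi(n)=n^{o(1)}$, some estimator attains almost surely at a fixed covariate value. The processes are bounded and centered, have twice differentiable conditional moments, and are jointly geometrically 2-α-mixing. With no further hypothesis the criterion is $\sum 1/(n\phi(n))<\infty$, so no estimator attains the stated rate. If strong mixing is added, with no rate, then $\ln n$ can be replaced by any positive power of $\ln n$ and by nothing smaller. If absolute regularity is added, with no rate, the optimal factor is $\ln\ln n$. We also give the exact criterion along a scale of slow strong mixing rates.

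The lower bounds hold with pairwise independent covariates. If the geometric condition is imposed on the curves and the covariate only separately, the covariance operators cannot be estimated at any prescribed rate.

*Keywords:* Functional data, Nonparametric, Lower bound, Strong mixing, Pairwise independence
*MSC:* 62G20, 62M10, 60F15

## 1. Introduction

Let $Z=(Z_t,t\in\mathbb Z)$ be a stationary sequence of random curves in a Hilbert space $H$. The basic linear model for such data is the autoregressive Hilbertian process (see Bosq (2000), and Mas and Roche (2026) for minimax prediction). Guillas (2002) allowed its operator to switch at random between two regimes. Cugliari (2013) let the operator depend on an observed covariate $V_t\in\mathbb R^d$. In the centered case this gives the CARH process
$$Z_t=\rho_{V_t}Z_{t-1}+\epsilon_t .\tag{1}$$

Cugliari's predictors are built from kernel estimators of the density of $V$ and of two conditional covariance operators. His Propositions 3.2, 3.5 and 3.7 state that these estimators have error
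$$\mathcal O\big((\ln n/n)^{2/(4+d)}\big)\qquad\text{a.s.}\tag{2}$$
The geometric decay that he assumes concerns only the 2-α-mixing coefficients, which compare one observation with one other. His Assumption 3.1(ii) can be read as requiring nothing more, or as also requiring strong mixing at an unspecified rate. We ask how far (2) can be improved under each reading, by any estimator.

It is classical that 2-α-mixing suffices for the optimal quadratic risk of kernel estimators. Almost sure rates are usually derived from a rate for the full mixing coefficients (Bosq (1998), Bosq and Blanke (2007)). For independent data, kernel estimators obey a law of the iterated logarithm (Hall (1981)), and the need for such a factor in sequential problems goes back to Farrell (1964). Pairwise conditions are known to be much weaker than full ones. Janson (1988) and Bradley (1989) constructed stationary pairwise independent sequences that violate the central limit theorem, and Lee (2026) found the exact almost sure normalizations of partial sums under variance bounds alone. These negative results concern sums, so they leave room for nonlinear estimators.

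The natural nonlinear candidate is the median of block estimators of Nemirovsky and Yudin (1983). It was extended to mixing data by Lerasle and Oliveira (2011), and studied for nonparametric estimation from strongly mixing sequences by Lovas and Tukora (2026). The usual analysis couples the blocks with independent ones. The coupling error is then summable only if the mixing coefficients decay fast enough.

In this paper we give necessary and sufficient conditions for a rate to be attainable. Under the first reading, no estimator attains (2). Under the second, the factor $\ln n$ for the density can be lowered to $(\ln n)^\varepsilon$ for every $\varepsilon>0$, but not to $(\ln n)^{o(1)}$. The same holds for the operators if the mixing conditions bear on $Z$ and $V$ jointly. More generally, if the strong mixing coefficients satisfy $\alpha(n)^{1/b(n)}\to0$ for a slowly growing $b$, the quantity that decides whether a factor $\phi$ is attainable is $b\ln(1+\phi/b)$. We know of no earlier lower bound over all estimators that separates these dependence conditions.

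Section 2 introduces the model and the estimators. Section 3 states the results and Section 4 works out some special cases. Appendix A collects the facts on mixing that we use, and Appendix B contains the proofs.

## 2. CARH processes and their dependence

### 2.1. Preliminaries

For two σ-fields, let
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$
Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between the joint law and the product of the marginals. Let $\operatorname{mc}(\mathcal A,\mathcal B)$ be the maximal correlation.

For a stationary sequence $X$, we write $\alpha_X(n)$, $\beta_X(n)$ and $\operatorname{mc}_X(n)$ for these coefficients between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge n)$. The sequence is *strongly mixing* if $\alpha_X(n)\to0$, and *absolutely regular* if $\beta_X(n)\to0$. Its 2-α-mixing coefficients are
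$$\alpha^{(2)}_X(n)=\alpha(\sigma(X_0),\sigma(X_n)).$$

A *sign* is a random variable with values $\pm1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2. The model

We take $H=L^2[0,1]$. In (1), the covariate $V$ is stationary, and the $\epsilon_t$ are i.i.d., centered, square integrable and independent of $V$. The operators $\rho_u$ are compact, with $\sup_u\|\rho_u\|<1$ in operator norm. The stationary solution is
$$Z_t=\sum_{j\ge0}\rho_{V_t}\cdots\rho_{V_{t-j+1}}\epsilon_{t-j}.$$
We put $W_t=(V_t,Z_{t-1},Z_t)$ and observe $W_1,\dots,W_n$.

### 2.3. Associated operators

Let $f$ be the density of $V_0$. With $(x\otimes y)z=\langle x,z\rangle y$, define
$$\Gamma_u=\mathbb E[Z_0\otimes Z_0\mid V_0=u],\qquad \Delta_u=\mathbb E[Z_{-1}\otimes Z_0\mid V_0=u].$$
These are the targets of Cugliari's weighted estimators. We measure them in Hilbert–Schmidt norm. A point $v\in\mathbb R^d$ is fixed throughout, and $\vartheta$ denotes any one of $f(v)$, $\Gamma_v$ and $\Delta_v$.

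### 2.4. Estimation of $f(v),\Gamma_v,\Delta_v$

Fix a bounded symmetric density $K$ with a finite second moment. For $Y_t$ equal to $1$, $Z_t\otimes Z_t$ or $Z_{t-1}\otimes Z_t$, set
$$\hat g=\frac1{nh^d}\sum_{t=1}^nK\Big(\frac{V_t-v}h\Big)Y_t.\tag{3}$$
The *kernel estimator* of $f(v)$ is (3) with $Y_t=1$. The kernel estimators of $\Gamma_v$ and $\Delta_v$ are the other two versions of (3) divided by the first, with $0/0=0$.

Let $\phi\ge1$ be nondecreasing with $\phi(n)=n^{o(1)}$, and put
$$r_n=(\phi(n)/n)^{2/(4+d)}.$$
We define two estimators for $n=2^j$, $j\geq 1$, and keep them unchanged for $2^j\le n<2^{j+1}$.

The *dyadic estimator* is the kernel estimator with $h=(\phi(n)/n)^{1/(4+d)}$.

For the *median estimator*, let $\ell=\lceil n/(2\phi(n))\rceil$. Compute the kernel estimator with $h=\ell^{-1/(4+d)}$ on each *window* $(W_{t+1},\dots,W_{t+\ell})$, $0\le t\le n-\ell$. Around each of these values take the smallest closed ball that contains more than half of them. Return the center of the smallest such ball, choosing the first in case of a tie.

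## 3. Main results

**Assumptions 3.1.**

- **i.** The density $f$ is bounded and $f(v)>0$. The pairs $(V_0,V_t)$, $t\ge2$, have uniformly bounded densities.
- **ii.** $\|Z_0\|_H$ is bounded.
- **iii.** The maps $u\mapsto f(u)$, $f(u)\Gamma_u$ and $f(u)\Delta_u$ have bounded continuous second derivatives.
- **iv.** $\alpha_W^{(2)}(n)$ decays geometrically.

These correspond to Cugliari's conditions, except that he imposes (iv) on $Z$ and $V$ separately. Section 3.3 explains why we do not.

Let $\mathcal P$ be the class of CARH processes satisfying Assumptions 3.1, and let $\mathcal P_\beta$ be the subclass for which $W$ is absolutely regular. Let $b\ge1$ be nondecreasing, with $b(n)=o(\ln n)$ and $b(n^2)=\mathcal O(b(n))$. We write $\mathcal P_\alpha(b)$ for the subclass of $\mathcal P$ on which
$$\alpha_W(n)^{1/b(n)}\to0.$$
Thus $\mathcal P_\alpha(1)$ means strong mixing with no rate. We attach one condition on $\phi$ to each class:
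$$\mathcal P:\qquad\sum_n\frac1{n\phi(n)}<\infty,\tag{C1}$$
$$\mathcal P_\alpha(b):\qquad\liminf_{n\to\infty}\frac{\Psi(n)}{\ln\ln n}>0,\quad\text{where }\Psi=b\ln\Big(1+\frac\phi b\Big),\tag{C2}$$
$$\mathcal P_\beta:\qquad\liminf_{n\to\infty}\frac{\phi(n)}{\ln\ln n}>0.\tag{C3}$$

### 3.1. Lower bounds for all estimators

**Theorem 3.2.** *Let $\phi$ and $b$ be as above, and let $\vartheta$ be $f(v)$, $\Gamma_v$ or $\Delta_v$. Take one of the three classes and suppose that its condition fails. Then, for every sequence of estimators $\hat\vartheta_n(W_1,\dots,W_n)$, the class contains an ergodic process for which*
$$\limsup_{n\to\infty}\ \|\hat\vartheta_n-\vartheta\|/r_n=\infty\qquad\text{a.s.}$$
*The process can be chosen so that the $V_t$ are pairwise independent, $Z$ is 3-dependent, and $\alpha_W^{(2)}(n)=0$ for $n\ge5$.*

The process does not depend on $n$. It satisfies Cugliari's Assumptions 2.1 and 3.1 under the first reading, with his condition on $\|Z_k\|$ understood as a bound. For the last two classes it satisfies them under the second reading as well.

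Since $\phi(n)=\ln n$ fails (C1), no estimator attains (2) throughout $\mathcal P$. The exponential inequality used to derive (2) involves the full coefficients $\alpha(n)$. Our examples do not contradict (2) when those coefficients decay geometrically for $W$.

### 3.2. Convergence of the estimators

**Theorem 3.3.** *Let $\phi$, $b$ and $\vartheta$ be as in Theorem 3.2. Take one of the three classes and suppose that its condition holds. Use the dyadic estimator for $\mathcal P$, and the median estimator for $\mathcal P_\alpha(b)$ or $\mathcal P_\beta$. Then, for every process in the class,*
$$\|\hat\vartheta_n-\vartheta\|=\mathcal O(r_n)\qquad\text{a.s.}$$

Hence (C1), (C2) and (C3) are necessary and sufficient. The implied constant may depend on the process and on the sample path. The estimators use no knowledge of the mixing coefficients.

For $\vartheta=f(v)$ the proof involves $V$ only, so the mixing conditions may be placed on $V$ alone. For the density, the two theorems therefore give the exact answer under both readings of Cugliari's hypothesis.

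### 3.3. Separate mixing of $Z$ and $V$

For the operators, geometric 2-α-mixing of each component gives no rate.

**Proposition 3.4.** *Let $\vartheta$ be $\Gamma_v$ or $\Delta_v$. Let $a_n>0$ tend to zero, and let $\hat\vartheta_n$ be any estimators. There is a CARH process satisfying Assumptions 3.1(i–iii), with $V$ pairwise independent, $Z$ 3-dependent and $W$ absolutely regular, for which $\|\hat\vartheta_n-\vartheta\|/a_n$ is not bounded in probability.*

The reason is that (1) makes $\Gamma_v$ and $\Delta_v$ depend on the joint law of three or more covariates.

All these results concern the three parameters $\vartheta$. We make no claim about the optimal rate for predicting $Z_{n+1}$.

## 4. Illustration

The table gives the criteria in five cases, always under Assumptions 3.1. Each inequality must hold for some $\varepsilon>0$ and all large $n$.

| Additional hypothesis on $W$ | $r_n$ is attainable if and only if |
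|---|---|
| none | $\sum_n1/(n\phi(n))<\infty$ |
| strong mixing | $\phi(n)\ge(\ln n)^\varepsilon$ |
| $\ln(1/\alpha(n))/(\ln\ln n)^\gamma\to\infty$, with $0<\gamma<1$ | $\phi(n)\ge\exp\big(\varepsilon(\ln\ln n)^{1-\gamma}\big)$ |
| $\alpha(n)=\mathcal O((\ln n)^{-a})$ for every $a$ | $\phi(n)\ge\varepsilon\ln\ln n$ |
| absolute regularity | $\phi(n)\ge\varepsilon\ln\ln n$ |

In the first row, $\ln n\,(\ln\ln n)^{1+\varepsilon}$ is attainable and $\ln n\,\ln\ln n$ is not. The second and last rows show that strong mixing and absolute regularity lead to different optimal rates, even when neither comes with a rate of its own. In all five rows the kernel estimator converges in probability at the rate $n^{-2/(4+d)}$.

## Appendix A. Mixing coefficients

We use the following facts. See Bradley (2005) for (F1)–(F3), Kolmogorov and Rozanov (1960) for the first part of (F4), and Pisier (2012, Theorem 2.1) for (F5).

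**(F1)** We have $\alpha\le\beta$ and $\alpha\le\operatorname{mc}$. If $X$ is $\mathcal A$-measurable and $Y$ is $\mathcal B$-measurable, then $|\operatorname{Cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$. The bound is $\alpha$ if both take values in $[0,1]$.

**(F2)** Suppose that $\mathcal A_1\vee\mathcal B_1$ and $\mathcal A_2\vee\mathcal B_2$ are independent. For the pair $(\mathcal A_1\vee\mathcal A_2,\mathcal B_1\vee\mathcal B_2)$, each of $\alpha$ and $\beta$ is at most the sum of the two separate coefficients, and $\operatorname{mc}$ is their maximum.

**(F3)** A stationary countable Markov chain with kernel $P$ and invariant law $\nu$ has $\beta(t)=\sum_i\nu_i\|P^t(i,\cdot)-\nu\|_{TV}$. This tends to zero if the chain is irreducible and aperiodic.

**(F4)** For jointly Gaussian families, $\operatorname{mc}$ is the supremum of the correlations between linear combinations. Two standard jointly Gaussian variables with correlation $r$ have signs with covariance $\frac2\pi\arcsin r$.

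**(F5)** (Grothendieck.) For a bounded real bilinear form $\varphi$ on $C(S)\times C(S')$, with $S$ and $S'$ compact, there are probabilities $\lambda,\lambda'$ such that $|\varphi(x,y)|\le2\|\varphi\|\,\|x\|_{L^2(\lambda)}\|y\|_{L^2(\lambda')}$.

The next lemma is a form of Bradley's (1990) theorem that strong mixing amounts to small maximal correlation off small sets. Its last assertion goes back to Dehling and Philipp (1982).

**Lemma A.1.** *Let $\alpha=\alpha(\mathcal A,\mathcal B)$. There are nonnegative $u\in L^1(\mathcal A)$ and $u'\in L^1(\mathcal B)$, with means at most 1, such that*
$$|\operatorname{Cov}(X,Y)|\le8\alpha\,(\mathbb E uX^2)^{1/2}(\mathbb Eu'Y^2)^{1/2}$$
*for all $X\in L^\infty(\mathcal A)$ and $Y\in L^\infty(\mathcal B)$. For bounded variables with values in a separable Hilbert space,*
$$|\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle|\le8\alpha\|X\|_\infty\|Y\|_\infty.$$

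*Proof.* The spaces $L^\infty$ are $C(S)$-spaces. By (F1) and (F5), the first inequality holds with two finitely additive probabilities in place of $u\,d\mathbb P$ and $u'\,d\mathbb P$.

By Yosida and Hewitt (1952), each of these is the sum of a measure with a density, which we call $u$ or $u'$, and a part carried by events of arbitrarily small probability. Set $X$ and $Y$ to zero on such events and let their probabilities tend to zero. This gives the first assertion. For the second, sum over coordinates and use the Cauchy–Schwarz inequality. ∎

## Appendix B. Proofs

### Proof of Theorem 3.2

We first embed a density estimation problem in a CARH process. We then construct pairwise independent signs whose bias can stay hidden for a long time, and place one such sequence at each spatial scale around $v$.

**Lemma B.1.** *Let $(U_t,\eta_t)$ be stationary, where $\eta_t$ is a sign and the $U_t$ are pairwise independent points of the unit ball of $\mathbb R^d$. Suppose that $\mathbb P(U_0\in du,\eta_0=\pm1)=f_\pm(u)\,du$, with $f_\pm\in C^2(\mathbb R^d)$ and $f_+(0)+f_-(0)>0$. Put $\kappa=(f_+-f_-)/(f_++f_-)$.*

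*There is a CARH process satisfying Assumptions 3.1(i–iii), with $V$ pairwise independent and $Z$ 3-dependent, such that*
$$f(v)=\tfrac14(f_++f_-)(0),\qquad\Gamma_v=\Gamma+\kappa(0)\Gamma',\qquad\Delta_v=\Delta+\kappa(0)\Delta'.$$
*The four operators do not depend on the law of $(U,\eta)$, and $\Gamma',\Delta'\ne0$. Moreover, $W_t$ is a fixed function of $(U_t,\eta_t)$ and of the terms $t-4,\dots,t$ of an independent i.i.d. sequence.*

By (F2), the coefficients $\alpha$, $\beta$ and $\alpha^{(2)}$ of $W$ at lags $n\ge5$ are then bounded by those of $(U,\eta)$. Also, $W$ is ergodic if $(U,\eta)$ is.

*Proof.* Let $e_1=1,e_2,\dots$ be the cosine basis. Let $\epsilon_t=\sum_i\pm2^{-i}e_i$ with independent fair signs, and let $\Sigma$ be its covariance operator. Define $Se_i=e_{i+1}$ for $i\le3$ and $Se_i=0$ otherwise, so that $S^4=0$.

Take further independent fair signs $X_t$. Choose four points $v_{x,x'}$, $x,x'=\pm1$, at mutual distance at least 3, with $v_{1,1}=v$. Set
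$$X_t'=\eta_tX_{t-1}X_{t-2},\qquad V_t=U_t+v_{X_t,X_t'}.$$
Let $\rho_u=S/2$ on the unit balls around $v_{1,\pm1}$, and $\rho_u=0$ elsewhere. Then $\rho_{V_t}=y_tS/2$ with $y_t=(1+X_t)/2$. Hence $Z_t$ is a bounded function of $(X_i,\epsilon_i)_{t-3\le i\le t}$.

For $s<t$, the signs $X_s$, $X_{s-1}X_{s-2}$, $X_t$ and $X_{t-1}X_{t-2}$ are independent, because no nonempty product of them is constant. So $(X_s,X_s',X_t,X_t')$ is uniform and independent of $(U,\eta)$. Therefore $V$ is pairwise independent, and $f(v_{x,x'}+u)=\frac14(f_++f_-)(u)$ for $|u|\le1$.

Next,
$$\mathbb E[Z_0\otimes Z_0\mid V]=\sum_{j=0}^34^{-j}y_0\cdots y_{-j+1}\,S^j\Sigma S^{*j},$$
$$\mathbb E[Z_{-1}\otimes Z_0\mid V]=\frac{y_0}2\sum_{j=0}^24^{-j}y_{-1}\cdots y_{-j}\,S^{j+1}\Sigma S^{*j}.$$
Condition on $V_0=v_{x,x'}+u$. Then $y_0$ is known, and each of $y_{-1},y_{-2}$ has mean $1/2$. Since $X_{-1}X_{-2}=x'\eta_0$, the product $y_{-1}y_{-2}$ has mean $(1+x'\kappa(u))/4$.

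This gives the formulas, with $\Gamma'=2^{-8}S^3\Sigma S^{*3}$ and $\Delta'=2^{-7}S^3\Sigma S^{*2}$. On each ball, $f\Gamma$ and $f\Delta$ are linear combinations of translates of $f_\pm$ with fixed operator coefficients. This gives (iii). ∎

These coefficients have continuous kernels, and $\mathbb E[Z_0(s)^2\mid V_0]\ge1/4$ for all $s\in[0,1]$. So Cugliari's pointwise smoothness and positivity conditions also hold.

For a sequence $B$ of signs, define its *overlap at length $m$* by
$$p=\sum_{w\in\{\pm1\}^m}\min\big\{\mathbb P((B_1,\dots,B_m)=w),\ \mathbb P((B_1,\dots,B_m)=-w)\big\}.$$

**Lemma B.2.** *Let $0<\delta\le1/4$, and let $m$ be an integer with $x=m\delta^2\ge1$. For each item below there is a stationary, strongly mixing, pairwise independent sequence $B$ of signs, with mean in $[\delta/3,\delta]$, that has the stated properties.*

1. *$p\ge1/(24x)$.*
2. *For a given $\Lambda\ge4$,*
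$$p\ge\tfrac12e^{-15\Lambda\ln(1+x/\Lambda)},\qquad\operatorname{mc}_B(1)\le2e^{-\Lambda/2},\qquad\alpha_B(t)\le1/(\delta^2t).$$
3. *$B$ is i.i.d. and $p\ge\frac12e^{-2x}$.*

*Proof.* For item 3, take i.i.d. signs with mean $\delta$. The overlap is at least half the squared Hellinger affinity, so $p\ge\frac12(1-\delta^2)^m\ge\frac12e^{-2x}$. The same sequence proves item 2 when $x\le\Lambda$.

*A common construction.* Take a law $\nu$ on $\{0,1,\dots\}$ with $\nu_0\ge3/4$, and numbers $s_i\in(0,1]$. Consider the Markov chain that moves from $i\ge1$ to $0$ with probability $s_i$, moves from $0$ to $i$ with probability $s_i\nu_i/\nu_0$, and otherwise stays where it is. It is reversible with respect to $\nu$. We call its stationary version $M$ the *star chain*. By (F3) it is absolutely regular.

Given $M$, let $\xi_t$ be independent signs with means $\delta\mathbf 1\{M_t=0\}$. Put $r(t)=\operatorname{Cov}(\xi_0,\xi_t)$, and suppose that
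$$\sum_{t\ne0}|r(t)|\le1/4.\tag{4}$$

We cancel these covariances by inverting the arcsine formula, as in Krivine's proof of Grothendieck's inequality (see Pisier (2012)). Let $G$ be an independent stationary standard Gaussian sequence with correlations $-\sin(\pi r(t)/2)$ for $t\ne0$. It exists because, by (4), its covariance matrices dominate half the identity. The same fact and (F4) give
$$\operatorname{mc}_G(t)\le\pi\sum_{k\ge t}|r(k)|.\tag{5}$$

Let $B_t$ be $\xi_t$ or $\operatorname{sgn}G_t$, according to independent fair coins. For $s\ne t$,
$$\operatorname{Cov}(B_s,B_t)=\tfrac14\big(r(t-s)-r(t-s)\big)=0,$$
so the signs $B_t$ are pairwise independent. Their mean is $\delta\nu_0/2$. The sequence $B$ is strongly mixing by (F2) and (5).

On the event $M_1=\dots=M_m=i$ with $i\ge1$, the vector $(B_1,\dots,B_m)$ has a symmetric law. Thus
$$p\ge\nu_i(1-s_i)^{m-1}\qquad(i\ge1).\tag{6}$$

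*Item 1.* Use two states, with $\nu_1=1/(8x)$ and $s_1=1/m$. Then $0\le r(t)\le\delta^2\nu_1(1-1/m)^{|t|}$ for $t\ne0$, which gives (4). By (6), $p\ge1/(8ex)$.

*Item 2 for $x>\Lambda$.* Put
$$\omega=e^{-\Lambda},\qquad\nu_i=(1-\omega)\omega^i,\qquad q_i=1-s_i=\exp\big(-6\delta^2(2/3)^{i-1}\big).$$
Let $T=\min\{t\ge0:M_t=0\}$, let $w(t)=1+\delta^2t$, and let $\gamma_t=\|P^t(0,\cdot)-\nu\|_{TV}$. Since $s_i\ge3\delta^2(2/3)^{i-1}$,
$$\sigma:=\sum_{t\ge0}w(t)\mathbb P(T>t)\le\sum_{i\ge1}\nu_i\Big(\frac1{s_i}+\frac{\delta^2}{s_i^2}\Big)\le\frac\omega{\delta^2}.$$
In particular $\mathbb E[w(T);T\ge1]\le2\omega$. Decomposing the law of $M_t$ according to $T$ gives
$$\nu_0\gamma_t\le\mathbb P(T>t)+\sum_{k=1}^t\mathbb P(T=k)\gamma_{t-k},$$
$$\beta_M(t)\le\mathbb P(T>t)+\sum_{k=0}^t\mathbb P(T=k)\gamma_{t-k}.$$
Multiply by $w(t)\le w(k)w(t-k)$ and take partial sums. The first inequality yields $\sum_tw(t)\gamma_t\le\sigma/(1-3\omega)\le2\sigma$. The second then yields
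$$\delta^2\sum_{t\geq0}w(t)\beta_M(t)\le4\omega.$$

As $|r(t)|\le\delta^2\beta_M(|t|)$ and $\omega<1/32$, condition (4) holds. We also get $\beta_M(t)\le4\omega/(\delta^2t)$ by monotonicity, and $\operatorname{mc}_G(t)\le4\pi\omega/w(t)$ by (5). With (F2), these prove the bound on $\alpha_B$.

For the overlap, take $i=1+\lceil\log_{3/2}(x/\Lambda)\rceil$ in (6). Then $p\ge\frac12e^{-(i+6)\Lambda}$, and $i+6\le15\ln(1+x/\Lambda)$.

It remains to bound the maximal correlation. Let $g$ be a centered square-integrable function of $(\xi_t)_{t\ge1}$, and let $F_i=\mathbb E[g\mid M_0=i]$. We claim that
$$F_i^2\le3\,\mathbb E[g^2\mid M_0=i-1]\qquad(i\ge1).\tag{7}$$
Given $M_0=i\ge1$, the time $T$ has law $P_i(k)=s_iq_i^{k-1}$. Given also $T=k$, the law $R_k$ of $(\xi_t)_{t\ge1}$ does not depend on $i$.

For $i\ge2$, write $q_{i-1}=y^3$ and $q_i=y^2$. Then
$$\sum_k\frac{P_i(k)^2}{P_{i-1}(k)}=\frac{(1+y)^2}{1+y+y^2}\le\frac43,$$
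and the Cauchy–Schwarz inequality gives (7).

For $i=1$, let $R_k'$ be the law of $(\xi_t)_{t\ge1}$ given $M_0=\dots=M_k=0$. It differs from $R_k$ only in that its first $k-1$ signs have mean $\delta$ rather than $0$. The chain leaves $0$ with probability at most $\delta^2$ at each step. Hence
$$\Big(\int g\,dR_k\Big)^2\le(1-\delta^2)^{-k}\int g^2\,dR_k'\le e^{3\delta^2k}\,\mathbb E[g^2\mid M_0=0].$$
Since $\sum_kP_1(k)e^{3\delta^2k}=1+e^{3\delta^2}\le3$, this proves (7).

By (7), $\sum_{i\ge1}\nu_iF_i^2\le3\omega\,\mathbb Eg^2$. Since $\sum_{i\ge0}\nu_iF_i=0$, we also have $\nu_0F_0^2\le\frac\omega{1-\omega}\sum_{i\ge1}\nu_iF_i^2$. Thus $\mathbb EF_{M_0}^2\le4\omega\,\mathbb Eg^2$.

The sequences $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge1}$ are independent given $M_0$, so $\operatorname{mc}_\xi(1)\le2\sqrt\omega$. Finally $\operatorname{mc}_G(1)\le4\pi\omega\le2\sqrt\omega$, and (F2) completes the proof. ∎

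We now combine countably many sequences of signs, which we call *tapes*. A tape advances only when it is consulted, like the stacks of Wilson (1996).

Let $B^j$, $j\ge0$, be independent tapes, each stationary, strongly mixing and pairwise independent. Suppose that their means $\mu_j$ satisfy $\sum_j|\mu_j|\le1/2$. At time $t$, read the next symbol of tapes $0,1,\dots$ until a $-1$ appears, and let $D_t$ be the index of that tape. Formally, $D_t\ge0$, $c_j(0)=0$, and for all $t\in\mathbb Z$,
$$c_j(t)-c_j(t-1)=\mathbf 1\{D_t\ge j\},\qquad\{D_t\ge j+1\}=\{D_t\ge j,\ B^j_{c_j(t)}=1\}.$$
Put $\Pi_j=\prod_{i<j}(1+\mu_i)\in[1/2,2]$.

**Lemma B.3.** *The sequence $D$ is stationary, ergodic and pairwise independent, with $\mathbb P(D_0\ge j)=2^{-j}\Pi_j$. For all $s,J\ge0$,*
$$\alpha_D(s+1)\le\sum_{j\le J}\mathbb E\,\alpha_{B^j}(c_j(s)+1)+\sup_{j>J}\operatorname{mc}_{B^j}(1).\tag{8}$$

*Proof.* Let $\mathcal G_j=\sigma(B^0,\dots,B^j)$, with $\mathcal G_{-1}$ trivial. The counter $c_j$ is $\mathcal G_{j-1}$-measurable. So tape $j$ shifted by $c_j(s)$ is independent of $\mathcal G_{j-1}$ and has the law of $B^j$. These shifted tapes generate $(D_{t+s})_t$, which proves stationarity.

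Given $\mathcal G_{j-1}$, two distinct times that both reach tape $j$ read it at fixed distinct positions. By induction on $j$, the pair $(D_s,D_t)$ has the same law as it would with i.i.d. tapes. This gives pairwise independence and the marginal law. In particular, for $s\ge1$,
$$s2^{-j-1}\le\mathbb Ec_j(s)\le s2^{1-j},\qquad\operatorname{Var}c_j(s)\le\mathbb Ec_j(s).\tag{9}$$

Let $X$ and $Y$ be indicators of events in $\sigma(D_t,t\le0)$ and $\sigma(D_t,t>s)$. Then $X$ is a function of the half-tapes $(B^j_i)_{i\le0}$, and $Y$ is a function of the half-tapes $(B^j_{c_j(s)+i})_{i\ge1}$. Within each family, the half-tapes with index above $j$ are jointly independent of $\mathcal G_j$. So $X_j=\mathbb E[X\mid\mathcal G_j]$ and $Y_j=\mathbb E[Y\mid\mathcal G_j]$ depend only on the corresponding half-tapes with indices $0,\dots,j$. Now
$$\operatorname{Cov}(X,Y)=\sum_{j\ge0}\mathbb E\operatorname{Cov}(X_j,Y_j\mid\mathcal G_{j-1}).$$
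The absolute value of the $j$th term is at most $\mathbb E\alpha_{B^j}(c_j(s)+1)$. It is also at most
$$\operatorname{mc}_{B^j}(1)\,\|X_j-X_{j-1}\|_2\,\|Y_j-Y_{j-1}\|_2.$$
Use the first bound for $j\le J$, and the second with the Cauchy–Schwarz inequality for $j>J$. This proves (8).

Finally, fix $X$ and let $Y$ be the shift by $s$ of a fixed indicator. As $s\to\infty$, each term tends to zero by the first bound and (9). The second bound is summable and does not depend on $s$. Hence $\operatorname{Cov}(X,Y)\to0$, and $D$ is ergodic. ∎

We now prove the theorem. Cases 1, 2 and 3 refer to the failure of (C1), (C2) and (C3).

**Step 1: choice of the tapes.** For integers $k\ge4$ and $j$, put
$$\delta_j=\frac{4^{-j/d}}k,\qquad n_j=\big\lceil k^{4+d}\,2^{j(4+d)/d}\,\phi(2^{7j})\big\rceil,\qquad m_j=\lceil4n_j2^{-j}\rceil,\qquad\Lambda_j=k\,b(2^{7j}).$$
For fixed $k$ and large $j$, we have $k^2\le2^j$ and $n_j\le2^{7j}$. Then
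$$r_{n_j}\le\delta_j/k,\qquad1\le m_j\delta_j^2\le9k^{2+d}\phi(2^{7j}).\tag{10}$$

Apply the corresponding item of Lemma B.2 with these parameters. In the three cases, the overlap $p_j$ is at least
$$\frac{c_k}{\phi(2^{7j})},\qquad\tfrac12e^{-C_k\Psi(2^{7j})},\qquad\tfrac12e^{-C_k\phi(2^{7j})},$$
with constants that depend only on $k$ and $d$. The second bound uses $\ln(1+ay)\le a\ln(1+y)$ for $a\ge1$.

For each fixed $k$ these bounds have a divergent sum over $j$. In case 1 this is Cauchy's condensation test. In case 2, $\Psi$ is nondecreasing, so convergence would force $je^{-C_k\Psi(2^{7j})}\to0$, which implies (C2). Case 3 is the same with $\phi$ in place of $\Psi$.

We can therefore choose successive disjoint finite intervals $\mathcal J_4,\mathcal J_5,\dots$, using the value $k$ on $\mathcal J_k$, such that $\sum_{j\in\mathcal J_k}p_j\ge1$. We place them far enough out that $k^2\le2^j$ and (10) hold on $\mathcal J_k$, and that the sum of all the $\delta_j$ is at most $1/2$.

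Call the indices in these intervals *active*. Given signs $\theta_j$, let each active tape be $\theta_j$ times the sequence from Lemma B.2. All other tapes consist of i.i.d. fair signs.

**Step 2: the process.** Fix a smooth radially nonincreasing density $\chi$, supported in the unit ball and constant on the ball of radius $1/2$. Put $\chi_j(u)=\chi(2^{j/d}u)$. Then $2^{j+1}(\chi_j-\chi_{j+1})$ is a density.

Let $\eta_t$ be i.i.d. fair signs, independent of the tapes. Draw the $U_t$ conditionally independently, from this density with $j=D_t$ if $\eta_t=1$, and from $\chi$ if $\eta_t=-1$. The sequence $(U_t,\eta_t)$ is stationary, ergodic and pairwise independent. Its strong mixing coefficients are at most those of $D$.

We have $2f_-=\chi$. With $w_j=\Pi_j(1-\mu_j)$, we have, away from the origin,
$$2f_+=\sum_{j\ge0}w_j(\chi_j-\chi_{j+1})=w_0\chi+\sum_{j\ge1}(w_j-w_{j-1})\chi_j.$$
The derivatives of the $\chi_j$ are supported on annuli, at most $d+1$ of which contain any given point. The first two derivatives of the $j$th term in the last series are bounded by $C(|\mu_{j-1}|+|\mu_j|)4^{j/d}$, which tends to zero. So that series converges in $C^2$. Its value at the origin is $\chi(0)\Pi$, where $\Pi=\lim_j\Pi_j$.

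Lemma B.1 now gives an ergodic process in $\mathcal P$, with $\alpha_W^{(2)}(n)=0$ for $n\ge5$, and with
$$f(v)=\chi(0)\frac{1+\Pi}8,\qquad\kappa(0)=\frac{\Pi-1}{\Pi+1}.\tag{11}$$

In case 3 the tapes are i.i.d., so $W$ is 4-dependent and the process lies in $\mathcal P_\beta$.

In case 2, apply (8) with $J=\lfloor(\log_2s)/10\rfloor$. For active $j$ we have $\delta_j^{-2}\le2^{5j}$. By (9) and Chebyshev's inequality, $\mathbb P(c_j(s)<s2^{-j-2})\le2^{j+3}/s$. Hence $\mathbb E\alpha_{B^j}(c_j(s)+1)\le C2^{6j}/s$, and
$$\alpha_D(s+1)\le Cs^{-2/5}+2\sup_{j>J\text{ active}}e^{-\Lambda_j/2}.$$
For $j>J$ we have $2^{7j}\geq s^{7/10}$, so $b(2^{7j})\ge c\,b(s+1)$. The values of $k$ attached to these $j$ tend to infinity with $s$. Since $b(s)=o(\ln s)$, the process lies in $\mathcal P_\alpha(b)$.

**Step 3: every estimator fails.** By (11) and Lemma B.1, $\vartheta$ is a bi-Lipschitz function of $\ln\Pi\in[-\ln2,\ln2]$. So $\hat\vartheta_n$ yields an estimator $\hat\lambda_n$ with $|\hat\lambda_n-\ln\Pi|\le C\|\hat\vartheta_n-\vartheta\|$. With $\tau_j=\operatorname{artanh}|\mu_j|\ge\delta_j/3$,
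$$\ln\Pi=\text{const}+\sum_{j\text{ active}}\theta_j\tau_j.$$

As is usual for lower bounds at a single distribution (Antos, Györfi and Kohler (2000)), let the $\theta_j$ be independent fair signs. Call the symbols in positions $1,\dots,m_j$ the *prefix* of tape $j$, and let $P_j^\pm$ be its law given $\theta_j=\pm1$.

Using independent extra randomness, set $A_j=1$ with probability $\min(P_j^+,P_j^-)/P_j^{\theta_j}$ evaluated at the prefix, and $A_j=0$ otherwise. The triples $(\theta_j,B^j,A_j)$ are independent, and $\mathbb P(A_j=1)=p_j$. Given $A_j=1$ and the prefix, the sign $\theta_j$ is fair.

Two events have probability one. First, $A_j=1$ infinitely often, because $\sum_jp_j=\infty$. Second, $c_j(n_j)\le m_j$ for all large active $j$, because (9) gives $\mathbb P(c_j(n_j)>m_j)\le2/m_j$, which is summable.

Condition on the sequence $(A_j)$. Select $j_1<j_2<\cdots$ with $A_{j_i}=1$ and $\tau_{j_{i+1}}\le\tau_{j_i}/3$. Let $\mathcal H_i$ be generated by:

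- the i.i.d. variables used in Step 2 and Lemma B.1;
- the tapes and the signs $\theta_j$ for $j\notin\{j_i,j_{i+1},\dots\}$;
- the prefixes of tapes $j_i,j_{i+1},\dots$.

These σ-fields increase with $i$. The sign $\theta_{j_i}$ is $\mathcal H_{i+1}$-measurable, and it is fair given $\mathcal H_i$.

Let $\tilde\lambda_i=\hat\lambda_{n_{j_i}}$ if none of the tapes $j_i,j_{i+1},\dots$ is read beyond its prefix at times $1,\dots,n_{j_i}$. Otherwise let $\tilde\lambda_i=0$. This variable is $\mathcal H_i$-measurable. Since $n_j$ increases along the active indices, the second event above shows that $\tilde\lambda_i=\hat\lambda_{n_{j_i}}$ for all large $i$.

By the choice of the $j_i$, there is an $\mathcal H_i$-measurable $\lambda_i$ with
$$|\ln\Pi-\lambda_i-\theta_{j_i}\tau_{j_i}|\le\tau_{j_i}/2.$$
The event $\theta_{j_i}(\tilde\lambda_i-\lambda_i)\le0$ belongs to $\mathcal H_{i+1}$ and has probability at least $1/2$ given $\mathcal H_i$. So it occurs infinitely often almost surely. When it occurs with $j_i\in\mathcal J_k$, (10) gives
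$$|\tilde\lambda_i-\ln\Pi|\ge\tau_{j_i}/2\ge k\,r_{n_{j_i}}/6.$$
Since $k\to\infty$ with $i$, we get $\limsup_n\|\hat\vartheta_n-\vartheta\|/r_n=\infty$ almost surely. By Fubini's theorem this holds for some fixed sequence $(\theta_j)$. ∎

### Proof of Theorem 3.3

**The class $\mathcal P$.** Let $g(u)=f(u)\mathbb E[Y_0\mid V_0=u]$. For $h\le1$, the statistic (3) satisfies
$$\|\mathbb E\hat g-g(v)\|\le Ch^2,\qquad\mathbb E\|\hat g-\mathbb E\hat g\|^2\le C/(nh^d).\tag{12}$$
The first bound follows from Taylor's formula and the symmetry of $K$.

For the second, consider the inner-product covariance of two summands $K((V_t-v)/h)Y_t$ at lag $l$. It is always at most $Ch^d$ in absolute value. For $l\ge2$, Assumption (i) and Lemma A.1 bound it by
$$C\min\{h^{2d},\alpha_W^{(2)}(l)\}\le Ch^d\,\alpha_W^{(2)}(l)^{1/2},$$
which is summable in $l$.

For the dyadic estimator at $n=2^j$, (12) gives a bias $\mathcal O(r_n)$ and
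$$\mathbb E\|\hat g-\mathbb E\hat g\|^2/r_n^2\le C/\phi(2^j).$$
Under (C1) this is summable in $j$, so $\hat g-g(v)=\mathcal O(r_n)$ almost surely along $n=2^j$. The ratios have the same rate because $f(v)>0$. Since $r_{2^j}\le2r_n$ for $2^j\le n<2^{j+1}$, the first case follows.

**Reduction for the median estimator.** Fix $p>0$. By (12) there is $C_p$ such that, for large $\ell$, the estimator on one window has error above $C_p\ell^{-2/(4+d)}$ with probability at most $p$. Call such a window *bad*.

Suppose that fewer than $n/4$ windows are bad. There are more than $n/2$ windows, so more than half are good. The ball around any good value then has radius at most $2C_p\ell^{-2/(4+d)}$. The selected ball is no larger, and it contains a good value. The median estimator therefore has error at most $3C_p\ell^{-2/(4+d)}=\mathcal O(r_n)$. It remains to count bad windows along $n=2^j$. For large $j$ we have $n/\ell\ge\phi(n)$ and $\ell\ge\sqrt n$.

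In the next two lemmas, "bad" may be any measurable property of windows of length $\ell$. Let $I_t$ indicate that $(W_{t+1},\dots,W_{t+\ell})$ is bad. For an integer interval $Q$, let $N(Q)$ be the number of bad windows contained in $Q$. Put $N_n=N((0,n])$ and $\mathcal F_t=\sigma(W_s,s\le t)$.

**Lemma B.4.** *Let $a>0$, $p=p(a)=\frac12e^{-128(a+1)}$ and $n\ge\ell$.*

1. *If the $J_t$ are $\mathcal F_{t+\ell}$-measurable indicators with $\mathbb E[J_t\mid\mathcal F_{t-\ell}]\le2p$, then $\mathbb P\big(\sum_{t=0}^{n-\ell}J_t\ge n/64\big)\le e^{-an/\ell}$.*
2. *If $\mathbb EI_0\le p$, then $\mathbb P(N_n\ge n/32)\le e^{-an/\ell}+64\,\alpha_W(\ell)/p$.*

*Proof.* Let $s=128(a+1)$, so that $\mathbb E[e^{sJ_t}\mid\mathcal F_{t-\ell}]\le2$. Each residue class modulo $2\ell$ contains at most $n/\ell$ of the indices. Successive conditioning within each class, followed by convexity over the classes, gives
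$$\mathbb E\exp\Big(\frac s{2\ell}\sum_tJ_t\Big)\le e^{n/\ell}.$$
Markov's inequality proves item 1.

For item 2, let $E_t=\{\mathbb E[I_t\mid\mathcal F_{t-\ell}]>2p\}$. Then
$$2p\,\mathbb P(E_t)\le\mathbb E[I_t\mathbf 1_{E_t}]\le p\,\mathbb P(E_t)+\alpha_W(\ell),$$
so $\mathbb P(E_t)\le\alpha_W(\ell)/p$. Apply item 1 to $I_t\mathbf 1_{E_t^c}$, and Markov's inequality to $\sum_t\mathbf 1_{E_t}$. ∎

The term $\alpha_W(\ell)$ in item 2 need not be summable over dyadic $n$. The next lemma replaces it by one exceptional event that serves for all sample sizes. Its proof combines Lemma A.1 with the splitting indices of Marton and Shields (1994) and a halving induction of the kind used by Ibragimov (1975).

**Lemma B.5.** *Let $W$ be strongly mixing, and let $q\ge60$ be an integer. Let $L=L_q$ be the least positive integer with $\alpha_W(L)\le e^{-5q}$. There is an event $\Omega_q$, with $\mathbb P(\Omega_q^c)\le512e^{-q}$, such that for all $L\le\ell\le n$ and every property with $\mathbb EI_0\le e^{-5q}$,*
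$$\mathbb P\big(\Omega_q\cap\{N_n\ge n/8\}\big)\le(C_1\ell/n)^{q/2},\qquad C_1=1408^2.$$

*Proof.* Apply Lemma A.1 to $\mathcal F_0$ and $\sigma(W_s,s>L)$. Let $u_t$ and $u_t'$ be the resulting weights shifted by $t$. Write $\mathcal F(s,t]=\sigma(W_i,s<i\le t)$, which is trivial when $s\ge t$.

Call $t\in Q=(x,y]$ *regular in $Q$* if
$$\max_{x\le s\le t}\mathbb E\big[u_t\mid\mathcal F(s,t]\big]\le e^q\quad\text{and}\quad\max_{t\le s\le y}\mathbb E\big[u_t'\mid\mathcal F(t+L,s]\big]\le e^q.\tag{13}$$
Let $\operatorname{irr}(Q)$ be the number of other points of $Q$. It depends only on the observations in $Q$. It is at least the sum of its values over disjoint subintervals of $Q$.

By Doob's inequality, a given $t$ is irregular in some interval with probability at most $2e^{-q}$. These events form a stationary sequence. The maximal ergodic inequality therefore shows that
$$\Omega_q=\{\operatorname{irr}((0,n])\le n/256\text{ for all }n\}$$
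has the required probability.

Define
$$\Phi(Q)=\big(N(Q)-|Q|/16-8\operatorname{irr}(Q)\big)_+,\qquad R(z)=\max_{|Q|\le z}\mathbb E\Phi(Q)^q.$$
Let $|Q|>8\ell$. Call $t$ *central* if $|Q|/4\le t-x\le3|Q|/4$. There are at least $3|Q|/8$ central points. If $\Phi(Q)>0$, then $\operatorname{irr}(Q)<|Q|/8$, so at least $|Q|/4$ central points are regular. Hence
$$\mathbb E\Phi(Q)^q\le4\max_{t\text{ central}}\mathbb E\big[\Phi(Q)^q\,\mathbf 1\{t\text{ regular in }Q\}\big].\tag{14}$$

Fix a central $t$, and put $\Phi'=\Phi((x,t])$ and $\Phi''=\Phi((t+L,y])$. At most $\ell+L\le2\ell$ windows of $Q$ lie in neither interval. So $\Phi(Q)\le\Phi'+\Phi''+2\ell$, which implies
$$\Phi(Q)^q\le1.1^q(\Phi'^q+\Phi''^q)+22^q(\Phi'\Phi'')^{q/2}+(44\ell)^q.\tag{15}$$
To check this, suppose that $\Phi'\ge\Phi''$. If $\max(\Phi'',2\ell)\le\Phi'/20$, the sum of the three terms is at most $1.1\,\Phi'$. Otherwise it is at most $22\max(\Phi'',2\ell)$.

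Let $X$ be $\Phi'^{q/2}$ times the indicator of the first condition in (13). Let $Y$ be $\Phi''^{q/2}$ times the indicator of the second. Write $\bar R=R(3|Q|/4)$. Since $X$ is $\mathcal F(x,t]$-measurable, (13) gives $\mathbb Eu_tX^2\le e^q\bar R$. In the same way, $\mathbb Eu_t'Y^2\le e^q\bar R$.

Markov's inequality gives $\mathbb P(\Phi'>0)\le16e^{-5q}$, so $(\mathbb EX)^2\le16e^{-5q}\bar R$. The same holds for $Y$. By Lemma A.1,
$$\mathbb EXY\le(16e^{-5q}+8e^{-4q})\bar R\le22^{-q}\bar R.$$
Combining this with (14) and (15), we obtain
$$\mathbb E\Phi(Q)^q\le12\cdot1.1^q\,R(3|Q|/4)+4(44\ell)^q.$$

For $q\ge60$ we have $12\cdot1.1^q(3/4)^{q/2}\le3/4$. Starting from $R(8\ell)\le(8\ell)^q$, induction gives
$$R(z)\le(44\ell)^q(z/\ell)^{q/2}\qquad(z\ge\ell).$$
On $\Omega_q\cap\{N_n\ge n/8\}$ we have $\Phi((0,n])\ge n/32$. Markov's inequality finishes the proof. ∎

**The class $\mathcal P_\alpha(b)$.** Choose $C_2\ge96$ such that $(y/(3C_1))^2\ge1+y$ for all $y\ge C_2$. Fix $a\ge60$, put $\Omega^a=\bigcap_{q\ge a}\Omega_q$, and define bad windows with $p=p(6a)$. Let $n=2^j$, and write $\phi,b,\Psi$ for their values at $n$. Since $\ell\ge\sqrt n$, our hypotheses give
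$$\ln(1/\alpha_W(\ell))/b\to\infty.\tag{16}$$
We claim that, for large $j$,
$$\mathbb P\big(\Omega^a\cap\{N_n\ge n/4\}\big)\le2e^{-a\Psi/4}.\tag{17}$$

If $\phi\le C_2b$, then $\Psi\le\min\{\phi,\,b\ln(1+C_2)\}$. In this case (17) follows from Lemma B.4(2) and (16).

If $\phi>C_2b$, put $\ell'=\lceil2b\rceil\ell$ and $q=\lceil ab\rceil$. Then $\ell'\geq2\ell$ and $\ell'/n\le3b/\phi\le1/32$. Declare a window of length $\ell'$ bad if it contains at least $\ell'/32$ bad windows of length $\ell$. For large $j$, Lemma B.4(2) and (16) show that this has probability at most $2e^{-12ab}\le e^{-5q}$. By (16) we also have $L_q\le\ell$.

Let $N_n'$ count the bad long windows. Each long window contains $\ell'-\ell+1\ge\ell'/2$ short ones. All but at most $2\ell'$ short windows lie in exactly that many long ones. Double counting gives
$$N_n\le2\ell'+n/16+N_n'.$$
Thus $N_n\ge n/4$ forces $N_n'\ge n/8$. By Lemma B.5, the left side of (17) is at most
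$$(3C_1b/\phi)^{ab/2}\le(1+\phi/b)^{-ab/4}=e^{-a\Psi/4}.$$
This proves the claim.

Under (C2), $\Psi(2^j)\ge c\ln j$ for large $j$, so (17) is summable when $a$ is large. The error is then $\mathcal O(r_n)$ almost surely on $\Omega^a$. The estimator does not depend on $a$, and $\mathbb P(\Omega^a)\to1$ as $a\to\infty$. This proves the second case.

**The class $\mathcal P_\beta$.** Here the argument of Marton and Shields (1994) applies more directly. Choose $L$ with $\beta_W(L)<1/16$. Let $P$ be the joint law of $(W_s)_{s\le-L}$ and $(W_s)_{s\ge1}$, and let $P'$ be the product of its marginals. Let $\zeta_0\in[0,1]$ be the density of $P\wedge P'$ with respect to $P$, and let $\zeta_t$ be its shift by $t$. Then $\mathbb E(1-\zeta_0)\le\beta_W(L)$.

By Doob's inequality, the event $\inf_k\mathbb E[\zeta_t\mid\mathcal F_{t+k}]<1/2$ has probability at most $2\beta_W(L)<1/8$. By the ergodic theorem, almost surely fewer than $n/8$ of the indices $0\le t<n$ have this property, for all large $n$.

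Define bad windows with $p=p(a)$. For $\ell\ge L$, put
$$J_t=I_t\,\mathbf 1\big\{\mathbb E[\zeta_t\mid\mathcal F_{t+\ell}]\ge1/2\big\}.$$
For every bounded nonnegative $\mathcal F_{t-\ell}$-measurable $X$,
$$\mathbb E[XJ_t]\le2\,\mathbb E[XI_t\zeta_t]\le2\,\mathbb EX\,\mathbb EI_t\le2p\,\mathbb EX.$$
Lemma B.4(1) gives $\mathbb P(\sum_tJ_t\ge n/64)\le e^{-a\phi(n)}$. Under (C3) this is summable along $n=2^j$ when $a$ is large. Hence, almost surely, $N_n<n/64+n/8<n/4$ for all large dyadic $n$. ∎

### Proof of Proposition 3.4

Let $\nu_i=\frac34\,4^{-i}$. Choose increasing integers $n_i$ with $a_{n_i}\le\nu_i/i$. Let $M$ be the star chain from the proof of Lemma B.2, with this $\nu$ and with $s_i=1/n_i$.

For signs $\theta_0,\theta_1,\dots$, put $\eta_t=\theta_{M_t}$. Let the $U_t$ be i.i.d. with density $\chi$, independent of $M$. Lemma B.1 and (F3) give a process with all the stated dependence properties, and
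$$\kappa(0)=\sum_i\nu_i\theta_i.$$
An estimator of $\vartheta$ yields an estimator $\hat\kappa_n$ with $|\hat\kappa_n-\kappa(0)|\le C\|\hat\vartheta_n-\vartheta\|$.

The chain visits $i$ during times $1,\dots,n_i$ with probability at most $\nu_i+n_is_i\nu_i=2\nu_i$. If it does not, then changing $\theta_i$ leaves the sample unchanged and moves $\kappa(0)$ by $2\nu_i$. Averaging over independent fair signs $\theta$ therefore gives
$$\mathbb E_\theta\,\mathbb P\big(|\hat\kappa_{n_i}-\kappa(0)|\ge\nu_i\mid\theta\big)\ge\tfrac12-\nu_i.$$
By Fatou's lemma, for some $\theta$ the upper limit of these conditional probabilities is at least $1/2$. Since $\nu_i/a_{n_i}\to\infty$, the proposition follows. ∎
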